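# The Limits of Learning What to Verify: A $1-1/e$ Threshold for Equivariant Convex Losses of Polynomial Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model often decides which $B$ of $n$ candidates are evaluated exactly, after which the best verified candidate is kept. When the features leave the utilities uncertain, how close to the best shortlist can convex training get? We answer this asymptotically for convex losses that are equivariant, meaning indifferent to how the candidates are numbered. If $B$ and $n/B$ both tend to infinity, no such loss with polynomially many outputs guarantees more than a fraction $1-1/e+o(1)$ of the optimal expected utility. A known loss with $n$ outputs and a randomized decoder attains $1-1/e$. Exceeding this fraction by a fixed $\varepsilon$ takes $n^{\Omega_\varepsilon(\log\min\{B,n/B\})}$ outputs. The lower bound uses no complexity assumption. It allows unlimited data, a loss that is intractable to evaluate, and an arbitrary decoder, and it holds on distributions where some shortlist has zero regret. The proof builds two utility distributions from the two families of maximal subspaces of a finite quadric. They share a minimizing sequence under every small equivariant convex loss, but no shortlist serves both.

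## 1 Introduction

When exact evaluation is expensive, a cheap model is used to choose a shortlist. The shortlist is evaluated and its best member is returned. Anonymous (2027) formalizes this as bounded exact-verification retrieval and derives a loss, QualityHit, that bounds the regret from above. If the features determine the winner, the loss can be driven to zero, and the regret follows.

A budget larger than one is useful, however, precisely when the features do not determine the winner. The best shortlist then consists of candidates that succeed in different circumstances. The question for loss design is whether minimizing expected loss finds such a shortlist.

Ranking by a convex score loss can miss it badly. Split $B^2$ candidates into $B$ groups of duplicates, and let one uniformly random group have utility one. Taking one candidate from each group always succeeds. A convex loss that treats candidates alike has no reason to separate their scores, so the top $B$ may all come from one group and succeed with probability $1/B$.

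Sampling the shortlist raises the guarantee to $1-1/e$. It is natural to expect more from richer outputs, such as scores for pairs or triples of candidates, followed by a powerful optimizer. The NP-hardness of maximum coverage does not rule this out. An optimizer that runs before an expensive experiment need not take polynomial time, and the standard hard instances are completely described by statistics of constant order.

We show that richer outputs fail for a different reason: convex training does not deliver the necessary information to the optimizer. Throughout, put $b=\min\{B,n/B\}$.

The contributions are:

- **A superpolynomial lower bound.** For fixed $\varepsilon$ and large $b$, every equivariant convex loss that guarantees a fraction above $1-1/e+\varepsilon$ has $n^{\Omega_\varepsilon(\log b)}$ outputs, whatever its decoder (Theorem 3). At $B=\lfloor\sqrt n\rfloor$ this is $n^{\Omega_\varepsilon(\log n)}$.
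- **A characterization of the budgets at which the threshold holds.** Equivariant convex losses of polynomial dimension can exceed $1-1/e$ by a constant if and only if $b$ stays bounded (Corollary 4).
- **A geometric construction.** We give two utility laws that no equivariant statistic of low order separates. Each has a perfect shortlist, yet every shortlist succeeds with probability at most $1-1/e+\varepsilon$ on their mixture (Propositions 6 and 7).

Section 3 sets up the model, Section 4 states the results, and Section 5 gives the construction. Appendix A contains the proofs.

## 2 Related Work

**Dimension of convex surrogates.** Ramaswamy & Agarwal (2016) introduced the convex calibration dimension, the number of outputs needed for exact consistency. Finocchiaro et al. (2021) unified lower bounds on it. Calauzènes et al. (2012) used symmetry and convexity to rule out calibrated score losses for several ranking metrics, and our Proposition 1 is an argument of that kind. Struminsky et al. (2018) quantify guarantees for inconsistent surrogates. Lower bounds for exact consistency need not survive approximation: for the Jaccard measure, exact consistency takes exponential dimension, while approximate consistency takes polynomial dimension (Zhang, 2026). Our bound holds at a constant approximation ratio, under the added hypothesis of equivariance.

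**Maximum coverage.** With binary utilities, choosing a shortlist is maximum coverage. Greedy selection achieves $1-1/e$ (Nemhauser et al., 1978), and doing better by a constant is NP-hard (Feige, 1998). Vondrák (2013) turns symmetry gaps into value-query lower bounds for submodular objectives. These lower bounds restrict computation or queries, and our model restricts neither. Optimizing the value of $B$ independent draws is the convex rounding approach of Dughmi (2011), which supplies our upper bound. The random position in our construction is modeled on Feige's partition systems.

**Lower bounds from symmetry.** Our theorem is in the tradition of Yannakakis (1991) for symmetric linear programs and Cai et al. (1992) for counting logics. Here the convex function is arbitrary and only its number of arguments is bounded. We use two groups with the same orbits on $K$-tuples, a notion due to Wielandt (1969).

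**Sources of the construction.** Low-order intersections do not determine the probability of a union (Linial & Nisan, 1990; Bogdanov et al., 2016). We need this phenomenon to come from a group action. We take it from random maximal isotropic subspaces, whose even and odd intersection laws have matching moments (Poonen & Rains, 2012). Our Lemma 10 resembles approximate duality (Ben-Sasson & Zewi, 2011), and its second step adapts the covering idea of Ruzsa (1999).

## 3 Budgeted Verification under Uncertainty

Fix $1\le B<n$. Given the features of an instance, the utility vector $a\in[0,1]^n$ has a law $\mu$, which we take to be finitely supported. A shortlist is a set $S\subseteq[n]$ with $|S|\le B$. Define
$$F_\mu(S)=\mathbb E_\mu\max_{i\in S}a_i,\qquad \mathrm{OPT}(\mu)=\max_{|S|\le B}F_\mu(S),$$
with $F_\mu(\varnothing)=0$. For a random shortlist, $F_\mu$ includes the expectation over the shortlist. Write $a^\star=\max_i a_i$ and $H_t=\{i:a_i\ge t\}$. The expected verification regret is $\mathbb E a^\star-F_\mu(S)$.

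**Surrogates.** A *convex surrogate with $d$ outputs* consists of:

- a nonempty convex set $\mathcal U\subseteq\mathbb R^d$;
- a loss $\mathcal L:\mathcal U\times[0,1]^n\to[0,\infty)$ that is convex in its first argument;
- a decoder $\psi$ that maps each $u\in\mathcal U$ to a possibly random shortlist.

The risk is $\mathfrak L_\mu(u)=\mathbb E_\mu\mathcal L(u,a)$. A sequence $(u_k)$ is *minimizing for $\mu$* if $\mathfrak L_\mu(u_k)\to\inf_{\mathcal U}\mathfrak L_\mu$. The surrogate *guarantees ratio $\alpha$* if
$$\liminf_k F_\mu(\psi(u_k))\ge\alpha\,\mathrm{OPT}(\mu)$$
for every $\mu$ and every minimizing sequence. Ratio one is the usual notion of calibration. The definition describes training with unlimited data and model capacity.

**Equivariance.** The surrogate is *equivariant* if the symmetric group $\mathfrak S_n$ has a linear action on $\mathbb R^d$ that preserves $\mathcal U$ and satisfies
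$$\mathcal L(\pi u,\pi a)=\mathcal L(u,a)\qquad(\pi\in\mathfrak S_n).$$
It has *order $K$* if its outputs are indexed by $[n]^K\times[C]$, for any finite number $C$ of channels, and $\mathfrak S_n$ acts by relabeling the tuples. No symmetry is required of the decoder or of the network that predicts $u$.

The usual convex pointwise, pairwise and listwise ranking losses are equivariant of order one. So is QualityHit, viewed as a convex function of the softmax vector.

## 4 From Convex Training to Verified Utility

### 4.1 Ranking and sampling with one output per candidate

Two elementary results set the baseline.

**Proposition 1 (Top-$B$ decoding).** *Let $n\ge B^2$. Consider an equivariant convex surrogate with one score per candidate, decoded by taking the top $B$ scores with ties broken by index. It guarantees no ratio above $1/B$. This applies to QualityHit.*

For $p$ in the probability simplex, put $P_t=\sum_{i\in H_t}p_i$ and
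$$\mathcal L_{\rm miss}(p,a)=\int_0^{a^\star}(1-P_t)^B\,dt.$$
Decode by drawing $B$ independent samples from $p$. If there are repetitions, fill the unused slots uniformly from the remaining candidates.

**Proposition 2 (Sampled decoding).** *This equivariant convex surrogate has $n$ outputs and guarantees ratio*
$$1-\Big(1-\frac{B(B-1)}{3n^2}\Big)\Big(1-\frac1B\Big)^B\ \ge\ 1-\frac1e+\frac1{17b^2}.$$

### 4.2 The threshold

The main result shows that, for large $b$, no equivariant convex surrogate of polynomial dimension improves appreciably on Proposition 2.

**Theorem 3 (Lower bound for equivariant convex surrogates).** *Let $0<\varepsilon\le1/3$ and $c=10^{-5}$. Let $K$ be an integer with*
$$1\le K\le\frac{c\,\varepsilon^2\log b}{\log(1/\varepsilon)}.\tag{1}$$
*There are two laws $\mu_+,\mu_-$ on $\{0,1\}^n$, both with $\mathrm{OPT}=1$, that have the following property. Take any equivariant convex surrogate that has fewer than $n^{K/4}$ outputs or has order at most $K$. Then for some sign $\sigma$ there is a minimizing sequence $(u_k)$ for $\mu_\sigma$ with*
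$$F_{\mu_\sigma}(\psi(u_k))\le1-\frac1e+\varepsilon\qquad\text{for all }k.$$

Thus the excess surrogate risk tends to zero while the verification regret stays at least $1/e-\varepsilon$, although a fixed shortlist has zero regret almost surely. The two laws do not depend on the surrogate. The loss and the decoder may be designed with full knowledge of both.

**Corollary 4 (When the threshold can be crossed).** *Let $1\le B_n<n$ and $b_n=\min\{B_n,n/B_n\}$. There are equivariant convex surrogates with $n^{O(1)}$ outputs whose guaranteed ratios satisfy $\liminf_n\alpha_n>1-1/e$ if and only if $(b_n)$ is bounded. If $b_n\to\infty$, the best limiting ratio of such surrogates is exactly $1-1/e$.*

### 4.3 What the threshold depends on

Theorem 3 does not follow from computational hardness. The next statement, a standard consequence of inclusion–exclusion and its approximate form (Linial & Nisan, 1990), shows what an unrestricted decoder can do.

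**Proposition 5 (Moment regression).** *Use squared loss to predict $\min_{i\in T}a_i$ for every nonempty $T$ with $|T|\le K$. With a suitable decoder, this equivariant convex surrogate is optimal on every law under which at most $K$ utilities are positive at a time. For $0<\varepsilon\le1/3$, some $K=O(\sqrt B\log(1/\varepsilon))$ and another decoder, it guarantees ratio $1-\varepsilon$ on all laws.*

For each fixed accuracy, Feige's hard instances have boundedly many positive utilities at a time. A surrogate of constant order therefore solves them exactly, and new instances are needed.

Convexity cannot be dropped. On $\{u\in[0,1]^n:\sum_iu_i=B\}$, the nonconvex loss $\int_0^{a^\star}\prod_{i\in H_t}(1-u_i)\,dt$ is equivariant and has $n$ outputs. Minimizing its risk maximizes the multilinear extension of $F_\mu$. Randomized pipage rounding uses only $u$ and returns a shortlist whose expected value is at least that extension (Călinescu et al., 2011). This gives ratio one.

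Nor is the failure confined to exactly symmetric laws. Suppose $0\le\mathcal L\le1$, and let $\nu$ be within total variation distance $\eta$ of $\mu_\sigma$. Under $\nu$, the same sequence has excess risk at most $2\eta+o(1)$ and value at most $1-1/e+\varepsilon+\eta$, while $\mathrm{OPT}(\nu)\ge1-\eta$.

## 5 Two Laws That Convex Training Confuses

**Parameters.** Assume (1). Put $r=\lceil8/\varepsilon\rceil$. Choose a prime $q$ with $r^{82}<q\le2r^{82}$ and an odd integer $m$ with $rK<m\le rK+2$.

**Geometry.** Let $V=\mathbb F_q^{2m}$, with the form
$$\langle x,y\rangle=\sum_{i=1}^m(x_iy_{m+i}+x_{m+i}y_i).$$
A *point* is a one-dimensional subspace. It is *singular* if it is orthogonal to itself, and $\mathcal Q$ denotes the set of singular points. A *generator* is a maximal subspace on which the form vanishes. We identify a subspace with its set of points and use three classical facts (Taylor, 1992, Chapter 11).

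1. Every generator has dimension $m$, and hence $\ell=(q^m-1)/(q-1)$ points. Moreover, $|\mathcal Q|=(q^{m-1}+1)\ell$.
2. The generators form two families $\mathcal M_+$ and $\mathcal M_-$. Generators $L,M$ belong to the same family exactly when $m-\dim(L\cap M)$ is even.
3. The group $SO(V)$ preserves each family and is transitive on $\mathcal Q$. Isometries of determinant $-1$ exchange the families.

Consequently, a uniform generator from either family contains a given singular point with probability $\omega=1/(q^{m-1}+1)$, and
$$1\le\omega\ell\le\frac q{q-1}.\tag{2}$$

Since $m$ is odd, two generators in the same family always share a point. Generators in opposite families share either no point or at least $q+1$ points. For a fixed $L$ and a uniform $M$ from the opposite family, Markov's inequality gives
$$\Pr(L\text{ and }M\text{ share a point})\le\frac{\omega\ell}{q+1}\le\frac2q.\tag{3}$$

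**One block.** Let $\Omega$ be the set of tuples $x\in\mathcal Q^r$ whose entries are pairwise orthogonal, with repetitions allowed. For a sign $\sigma$, make the following choices uniformly and independently:

- a generator $M\in\mathcal M_\sigma$;
- for each $v\in\mathcal Q$, a position $i_v\in[r]$ and generators $M_{v,1},\dots,M_{v,r}\in\mathcal M_\sigma$.

Define
$$T_v=\{x\in\Omega:\ x_{i_v}=v\text{ and }x_j\in M_{v,j}\text{ for all }j\ne i_v\},\qquad Y_\sigma=\bigcup_{v\in M}T_v.$$

**The pool.** Take $N=2\lfloor B/(2\ell^r)\rfloor$ disjoint copies of $\Omega$, called blocks, and pad the pool to size $n$ with dummy candidates. To sample from $\mu_\sigma$, choose a uniform block and give utility one to the set $Y_\sigma$ in that block. All other utilities are zero.

The blocks fit in the pool. We have $m\le2rK$, $q\le r^{83}$, $r\le9/\varepsilon$ and $\log r\le3\log(1/\varepsilon)$. Thus (1) gives $2r\ell^r\le r^{167r^2K}\le b$. It follows that $N\ge2r$ and
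$$N\ell^r\le B\le(1+1/r)N\ell^r,\qquad N|\Omega|\le N\ell^{2r}\le B\ell^r\le n.\tag{4}$$

**Proposition 6 (A shared minimizing sequence).** *Every equivariant convex surrogate with fewer than $n^{K/4}$ outputs, or of order at most $K$, has a sequence that is minimizing for both $\mu_+$ and $\mu_-$.*

**Proposition 7 (No shared shortlist).** *Both laws have $\mathrm{OPT}=1$. Every shortlist $S$ satisfies*
$$\tfrac12\big(F_{\mu_+}(S)+F_{\mu_-}(S)\big)\le1-\frac1e+\frac8r.$$

Proposition 6 holds because a few candidates cannot distinguish the families: some reflection fixes them all and exchanges the families. Proposition 7 is the main work, since it must cover every shortlist, including those unrelated to any generator.

## 6 Limitations

The lower bound assumes equivariance. Whether a convex loss that depends on the numbering of the candidates can beat $1-1/e$ in polynomial dimension, for unbounded $b$, is not settled here. Above the threshold, the dimension is not determined either. For fixed accuracy and $n\ge B^2$, its exponent lies between $\Omega(\log B)$ and $O(\sqrt B)$.

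The result is worst-case and asymptotic, and its constants are large. Theorem 3 says nothing about budgets such as $4$ or $8$, although Propositions 1 and 2 apply there. The matching upper bound uses a randomized decoder.

## 7 Conclusion

When $B$ and $n/B$ grow, equivariant convex losses of polynomial dimension can guarantee a fraction $1-1/e$ of the optimal verified utility, and asymptotically no more. One output per candidate already attains this fraction if the shortlist is sampled. Interaction scores of any fixed order do not raise the limit, even with unlimited computation at decoding time. A better worst-case guarantee must give up convexity, equivariance, or polynomial dimension.

## A Proofs

We use one observation twice. Equivariance gives
$$\mathfrak L_{\pi\mu}(\pi u)=\mathfrak L_\mu(u).\tag{5}$$
If a subgroup of $\mathfrak S_n$ preserves $\mu$, then by convexity, averaging $u$ over that subgroup does not increase the risk. Hence $\mu$ has a minimizing sequence fixed by the subgroup.

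### A.1 Proofs for the baseline surrogates

**Proof overview.** Symmetry forces ties in Proposition 1. In Proposition 2 the loss equals the regret of independent sampling. Proposition 5 replaces the indicator of a hit by a polynomial.

*Proof of Proposition 1.* Split the first $B^2$ candidates into $B$ consecutive groups of size $B$. Let $a$ be the indicator of a uniform group, so that $\mathrm{OPT}=1$. The symmetries of this law are transitive on these candidates. Some minimizing sequence therefore gives them equal scores. By the tie rule, those that are selected all lie in the first group, and the value is at most $1/B$. □

*Proof of Proposition 2.* The loss is convex because $(1-z)^B$ is convex on $[0,1]$. Let $T$ be the set of sampled candidates. The risk equals $\mathbb Ea^\star-F_\mu(T)$.

If $p$ is uniform on an optimal shortlist, then $P_t\ge1/B$ whenever that shortlist meets $H_t$. Along every minimizing sequence, therefore,
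$$\liminf F_\mu(T)\ge\big(1-(1-1/B)^B\big)\mathrm{OPT}(\mu).$$

Fix $a$ and $0<t\le a^\star$, and condition on $T$ missing $H_t$. The draws remain independent and identically distributed. By concavity and the Bonferroni inequality, the conditional mean of $|T|$ is at most
$$n\big(1-(1-1/n)^B\big)\le B-\frac1n\binom B2+\frac1{n^2}\binom B3\le B-\frac{B(B-1)}{3n}.$$
Filling the unused slots thus adds a fixed member of $H_t$ with conditional probability at least $\theta=B(B-1)/(3n^2)$. The decoded value is at least $(1-\theta)F_\mu(T)+\theta\,\mathbb Ea^\star$. Since $\mathbb Ea^\star\ge\mathrm{OPT}(\mu)$, the stated ratio follows.

If $b=B$, then $(1-1/B)^B\le e^{-1-1/(2B)}\le e^{-1}(1-1/(6b^2))$. Otherwise $B\ge2$ and $\theta\ge1/(6b^2)$. Both cases give the final inequality, because $6e<17$. □

*Proof of Proposition 5.* Minimizing sequences converge to the vector of means. We have
$$\int_0^1\binom{|S\cap H_t|}{j}\,dt=\sum_{T\subseteq S,\ |T|=j}\ \min_{i\in T}a_i\qquad(j\ge1).$$
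So for a polynomial $f$ of degree at most $K$ with $f(0)=0$, the quantity $\mathbb E\int_0^1f(|S\cap H_t|)\,dt$ is a linear function of the means. Decode by maximizing this linear function over shortlists.

For the first claim, take $f(z)=1-\prod_{j=1}^K(1-z/j)$. This also settles the second claim when $B=1$. For $B\ge2$, take
$$f(z)=1-\frac{C_K\big(1+2(1-z)/(B-1)\big)}{C_K\big(1+2/(B-1)\big)},$$
where $C_K$ is the Chebyshev polynomial. The denominator is at least $\frac12(1+2/\sqrt B)^K$. Hence $|f-1|\le\varepsilon/2$ on $[1,B]$ for some $K=O(\sqrt B\log(1/\varepsilon))$. The resulting ratio is at least $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$. □

### A.2 Proof of the shared minimizing sequence

**Lemma 8 (Small representations see only short tuples).** *Let $1\le K\le n^{1/4}$. Let $G_0\le G$ be groups of even permutations of $[n]$ with the same orbits on $[n]^K$. In every real representation of $\mathfrak S_n$ of dimension less than $n^{K/4}$, every vector fixed by $G_0$ is fixed by $G$.*

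**Proof overview.** Up to a sign twist, a small irreducible representation embeds in the functions on short tuples. The two groups have the same invariant functions there.

*Proof.* We use the following standard facts (Sagan, 2001). The real irreducible representations of $\mathfrak S_n$ are the Specht modules $S^\tau$, indexed by partitions $\tau$ of $n$. The dimension of $S^\tau$ is the number of standard tableaux of shape $\tau$. The module embeds in the permutation module on tabloids of that shape. Transposing $\tau$ tensors the module with the sign representation.

It suffices to treat one irreducible summand $S^\tau$. Since $G$ consists of even permutations, we may transpose $\tau$ so that its first row is at least as long as its first column. Then $\tau_1\ge\sqrt n\ge K$.

Suppose that at least $K$ cells lie below the first row. Choose a subdiagram consisting of the first row and $K$ further cells. These further cells lie in the first $K$ columns. Place $1,\dots,K$ at the start of the first row. Put any $K$ of the numbers $K+1,\dots,K+\tau_1$ in the further cells, in a fixed standard relative order, and complete the first row increasingly. Each choice extends to a different standard tableau of shape $\tau$. This gives the contradiction
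$$\dim S^\tau\ge\binom{\tau_1}{K}\ge(\sqrt n/K)^K\ge n^{K/4}.$$

So fewer than $K$ cells lie below the first row. A tabloid is determined by the entries of those cells. Hence $G_0$ and $G$ have the same orbits on tabloids, and the same fixed vectors in $S^\tau$. □

*Proof of Proposition 6.* Let $O(V)$ act on the entries of tuples, in all blocks simultaneously, and let it fix the dummy candidates. Let $G$ and $G_0$ be the images of $O(V)$ and $SO(V)$ in $\mathfrak S_n$. Since $N$ is even, all these permutations are even. By construction, $SO(V)$ preserves each law $\mu_\sigma$, and isometries of determinant $-1$ exchange the two laws.

Any $K$ candidates involve at most $rK<m$ points. Let $U$ be their span. Since $\dim U^\perp>m$, the form does not vanish on $U^\perp$. As $q$ is odd, there is $z\in U^\perp$ with $\langle z,z\rangle\ne0$. The reflection
$$s(x)=x-2\frac{\langle x,z\rangle}{\langle z,z\rangle}z$$
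fixes these candidates and has determinant $-1$. For each $g\in O(V)$, one of $g$ and $gs$ lies in $SO(V)$, and the two agree on these candidates. Thus $G_0$ and $G$ have the same orbits on $[n]^K$.

Take a minimizing sequence $(u_k)$ for $\mu_+$ that is fixed by $G_0$. It is also fixed by $G$. For a surrogate of order at most $K$, this is immediate from the equality of orbits. For $d<n^{K/4}$ it follows from Lemma 8, since (1) implies $K\le n^{1/4}$.

Now apply (5) with $\pi$ induced by a reflection. It shows that $\mathfrak L_{\mu_-}(u_k)=\mathfrak L_{\mu_+}(u_k)$ and that the two risks have the same infimum. □

### A.3 Technical lemmas on orthogonal pairs

**Lemma 9 (Few points have many orthogonal neighbors).** *Let $E$ be a nonempty set of points of $V$, and let $\theta\ge2/q$. At most $4\ell^2/(\theta^2|E|)$ points of $V$ are orthogonal to at least $\theta|E|$ members of $E$.*

*Proof.* For a uniform vector $z\in V$, the events $z\perp y$, for $y\in E$, are pairwise independent and have probability $1/q$. The fraction that occur has variance $(q-1)/(q^2|E|)$. By Chebyshev's inequality, this fraction reaches $\theta$ with probability at most $4(q-1)/(q^2\theta^2|E|)$. Multiply by $q^{2m}/(q-1)$ to count points, and use $q^{m-1}\le\ell$. □

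**Lemma 10 (Many orthogonal pairs force a generator).** *Let $D\ge2$ and $q>D^{41}$. Suppose $W\subseteq\mathcal Q$ has at most $D\ell$ points and at least $\ell^2/D$ ordered orthogonal pairs, counting pairs of equal points. Then some generator contains at least $D^{-28}\ell$ points of $W$.*

**Proof overview.** Most points on the line through $x$ and $x'$ are orthogonal to little more than the common neighbors of $x$ and $x'$. By Lemma 9, many such lines pass through one point. This yields large sets $A$ and $E$ that are almost completely orthogonal. Lemma 9 then leaves too little room for the span of $A$ to grow.

*Proof.* Put $w=|W|$ and $\rho=D^{-3}$. Then $w\ge\ell/D\ge4/\rho^2$, and $W$ has at least $\rho w^2$ ordered orthogonal pairs. For any point $z$ of $V$, let $\Gamma(z)$ be the set of members of $W$ orthogonal to $z$.

*Step 1: an almost orthogonal pair of sets.* By Cauchy–Schwarz,
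$$\sum_{x,x'\in W}|\Gamma(x)\cap\Gamma(x')|=\sum_{y\in W}|\Gamma(y)|^2\ge\rho^2w^3.$$
Each term on the left is at most $w$. So at least $\rho^2w^2/2$ ordered pairs have $|\Gamma(x)\cap\Gamma(x')|\ge\rho^2w/2$. At least $\rho^2w^2/4$ of them have $x\ne x'$.

Fix such a pair and put $I=\Gamma(x)\cap\Gamma(x')$. Each of the $q+1$ points $z$ on the line $xx'$ has $\Gamma(z)\supseteq I$. Each member of $W\setminus I$ is orthogonal to exactly one point of that line. Hence at most $16/\rho^2\le q/2$ points of the line have $|\Gamma(z)\setminus I|>\rho^2w/16$. At least $q/2$ points $z\ne x$ of the line therefore satisfy
$$|\Gamma(z)|\ge\rho^2w/2,\qquad|\Gamma(x)\cap\Gamma(z)|\ge\tfrac78|\Gamma(z)|.\tag{6}$$

A pair $(x,z)$ arises from at most $q$ choices of $x'$. So at least $\rho^2w^2/8$ pairs $(x,z)$ with $x\in W$ satisfy (6). By Lemma 9, at most $16\ell^2/(\rho^4w)$ different points $z$ occur. Some $z$ thus satisfies (6) with every $x$ in a set $A\subseteq W$ of size
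$$|A|\ge\frac{\rho^6w^3}{128\,\ell^2}\ge D^{-28}\ell.$$
Put $E=\Gamma(z)$. Then $|E|\ge D^{-8}\ell$, and each point of $A$ is orthogonal to at least $7/8$ of $E$.

*Step 2: the span of $A$ is small.* Let $A_j$ be the set of points lying in the span of at most $j$ members of $A$. Every point of $A_4$ is orthogonal to at least half of $E$. Lemma 9 gives
$$|A_4|\le16\ell^2/|E|\le D^{12}\ell\le D^{40}|A|.\tag{7}$$

Suppose $y\in A_3\setminus A_2$. The lines joining $y$ to the points of $A$ are distinct, since otherwise $y\in A_2$. They lie in $A_4$ and meet only in $y$. So $|A_4|\ge q|A|$, contradicting (7).

Hence $A_3=A_2$, and every linear combination of members of $A$ can be shortened to at most two terms. The points of $U=\operatorname{span}A$ are therefore exactly $A_2$.

*Step 3: the span lies in a generator.* By (7), a fraction at least $D^{-40}>2/q$ of the points of $U$ are singular. So $\langle x,x\rangle$ vanishes on more than a fraction $2/q$ of the vectors of $U$. By the Schwartz–Zippel lemma, this quadratic polynomial vanishes identically on $U$. Since $q$ is odd, the bilinear form vanishes on $U$ too. Thus $U$ lies in a generator, which contains $A$. □

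### A.4 Proof that no shortlist serves both laws

**Lemma 11 (One block).** *For every $S\subseteq\Omega$, with $\kappa=\omega^r|S|$,*
$$\frac12\sum_{\sigma=\pm}\Pr(S\cap Y_\sigma\ne\varnothing)\le1-\frac{2-\kappa}e+\frac7r.$$

**Proof overview.** The set $S$ places a load on each singular point. Lightly loaded points give independent rare chances of success, which produces the exponential. Lemma 10 splits the heavily loaded points into a few generators and a remainder with few orthogonal pairs. The random position makes the remainder nearly useless. Each generator helps under only one sign, so half of its load is wasted.

*Proof.* The claim is trivial for $\kappa\ge2$, so assume $\kappa<2$. Define the load of $v\in\mathcal Q$ by
$$\lambda(v)=\mathbb E|S\cap T_v|=\frac{\omega^{r-1}}r\sum_{i=1}^r|\{x\in S:x_i=v\}|.$$
The load does not depend on $\sigma$. It bounds $\Pr(S\cap T_v\ne\varnothing)$, and $\omega\sum_v\lambda(v)=\kappa$.

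Let $W=\{v:\lambda(v)>1/r\}$. By (2), $|W|\le2r\ell\le r^2\ell$. While the remaining part of $W$ has at least $\ell^2/r^2$ ordered orthogonal pairs, apply Lemma 10 with $D=r^2$ and remove the points in the generator it supplies. This stops after at most $D^{29}=r^{58}$ steps. We obtain a partition
$$W=Z_+\cup Z_-\cup W_0.$$
Here $Z_\sigma$ is covered by at most $r^{58}$ generators of $\mathcal M_\sigma$, and $W_0$ has fewer than $\ell^2/r^2$ ordered orthogonal pairs. Put
$$\beta_\sigma=\omega\sum_{v\in Z_\sigma}\lambda(v),\qquad\beta_0=\omega\sum_{v\notin W}\lambda(v),\qquad\text{so that}\quad\beta_++\beta_-+\beta_0\le\kappa.\tag{8}$$

Fix $\sigma$. Say that $v$ *succeeds* if $v\in M$ and $S\cap T_v\ne\varnothing$. The set $S$ meets $Y_\sigma$ exactly when some point succeeds. We consider three kinds of points.

*Points of the opposite family.* By (3), $M$ contains a point of $Z_{-\sigma}$ with probability at most $2r^{58}/q\le1/r$.

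*The remainder.* Suppose $v\in W_0$ succeeds through a tuple $x\in S\cap T_v$.

First consider tuples $x$ with exactly one position $i$ such that $x_i\in W_0$. Success through $x$ requires $x_i\in M$, $i_{x_i}=i$, and $x_j\in M_{x_i,j}$ for all $j\ne i$. This has probability $\omega^r/r$. Together these tuples contribute at most $\kappa/r\le2/r$.

Success through any other tuple gives an ordered orthogonal pair $(v,v')\in W_0^2$ and an index $j$ with $v\in M$ and $v'\in M_{v,j}$. By a union bound, this has probability at most $r\omega^2\ell^2/r^2\le2/r$.

So some point of $W_0$ succeeds with probability at most $4/r$.

*Points of $Z_\sigma$ and points outside $W$.* Condition on $M$. The sets $T_v$ remain independent. Let $g(M)$ be the conditional probability that some point of $Z_\sigma$ succeeds, and put
$$\Lambda(M)=\frac r{r-1}\sum_{v\in M\setminus W}\lambda(v).$$
A union bound gives $\mathbb Eg\le\beta_\sigma$. Also $\mathbb E\Lambda=r\beta_0/(r-1)\le\beta_0+4/r$.

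For $0\le z\le1/r$ we have $1-z\ge\exp(-rz/(r-1))$. Hence the conditional probability that none of these points succeeds is at least
$$(1-g)e^{-\Lambda}\ \ge\ \frac{(1-g)(2-\Lambda)}e\ \ge\ \frac{2-2g-\Lambda}e.$$
The first inequality uses the tangent to $e^{-z}$ at $z=1$, and the second uses $g\Lambda\ge0$.

Combining the three cases gives
$$\Pr(S\cap Y_\sigma\ne\varnothing)\le1-\frac{2-2\beta_\sigma-\beta_0}e+\frac4{er}+\frac5r.$$
Averaging over $\sigma$ replaces $2\beta_\sigma$ by $\beta_++\beta_-$. The lemma now follows from (8). □

*Proof of Proposition 7.* Fix $L\in\mathcal M_\sigma$, and select in every block all $r$-tuples of points of $L$. By (4), this is a shortlist. Since generators in the same family meet, $L$ and $M$ share a point $v$. Likewise, $L$ and $M_{v,j}$ share a point $x_j$ for each $j\ne i_v$. Setting $x_{i_v}=v$ gives a selected tuple in $T_v$. The shortlist therefore always meets $Y_\sigma$, and $\mathrm{OPT}(\mu_\sigma)=1$.

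Now let $S$ be any shortlist. Let $\kappa_j$ be $\omega^r$ times the number of its members in block $j$. By (2), (4) and $q>r^{82}$,
$$\frac1N\sum_j\kappa_j\le\frac{\omega^rB}N\le\Big(1+\frac1r\Big)\Big(\frac q{q-1}\Big)^r\le1+\frac2r.$$
Averaging Lemma 11 over the blocks bounds the mixture value by $1-1/e+2/(er)+7/r$. This is at most $1-1/e+8/r$. □

### A.5 Proofs of the threshold

**Proof overview.** The decoder receives the same outputs under both laws, and whatever it returns is poor for at least one of them.

*Proof of Theorem 3.* Take the common minimizing sequence $(u_k)$ from Proposition 6. Apply Proposition 7 and average over the decoder's randomness. Since $8/r\le\varepsilon$,
$$\tfrac12\big(F_{\mu_+}(\psi(u_k))+F_{\mu_-}(\psi(u_k))\big)\le1-\frac1e+\varepsilon$$
for every $k$. So one sign $\sigma$ satisfies $F_{\mu_\sigma}(\psi(u_k))\le1-1/e+\varepsilon$ for infinitely many $k$. The corresponding subsequence is minimizing for $\mu_\sigma$. □

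*Proof of Corollary 4.* Proposition 2 always guarantees at least $1-1/e$, and it exceeds this by a constant when $(b_n)$ is bounded.

Conversely, suppose that the surrogates have at most $n^j$ outputs for a fixed integer $j$ and all large $n$. Fix $0<\varepsilon\le1/3$ and put $K=4j+1$. Along any subsequence on which $b_n\to\infty$, condition (1) eventually holds. Theorem 3 then gives $\alpha_n\le1-1/e+\varepsilon$. Since $\varepsilon$ is arbitrary, both claims follow. □
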